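# Decisive Learning and the Chomsky Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is decisive if it never returns to a language it has abandoned. Fulk, Jain and Osherson showed that decisiveness restricts behaviorally correct identification from text. We determine how far down the Chomsky hierarchy their theorem extends, and which oracles remove the restriction at each level. As in their paper, conjectures may be arbitrary type 0 grammars. Among the classes that are behaviorally correctly identifiable without an oracle:

- Every class of context-free languages has a decisive learner.
- All classes of context-sensitive languages have decisive learners with oracle $A$ iff $K'\le_T A\oplus K$, where $K$ is the halting problem. The same holds for classes of recursive languages.
- All classes of r.e. languages have decisive learners with oracle $A$ iff $K'\le_T A$.

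We also treat any indexed family that contains the finite languages and is closed under prefixing by a word. Decisiveness is no restriction on its subclasses iff its finiteness problem is decidable in the limit.

# 1 Introduction

Consider a learner who hears the sentences of an unknown language one at a time and proposes a grammar after each. Following Gold [9], we judge the learner by what it does in the limit. It **TxtEx**-*identifies* the language if it settles on one correct grammar. It **TxtBc**-*identifies* the language if all of its grammars are correct from some point on [6].

On the way, the learner may hold a theory, give it up, and later adopt it again. Osherson, Stob and Weinstein [14] called a learner *decisive* if it never does so. A weaker requirement is that the learner never give up the *correct* theory. Such a learner is called *non-U-shaped* [2], after the pattern of learning, unlearning and relearning seen in children.

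Fulk, Jain and Osherson [8, Theorem 23] constructed a **TxtBc**-identifiable class with no decisive learner. Their argument also excludes non-U-shaped learners. Baliga, Case, Merkle, Stephan and Wiehagen [2] showed that decisiveness restricts **TxtEx** as well, whereas non-U-shapedness does not. Carlucci, Case, Jain and Stephan [4] found a class that can be identified with three final grammars but has no non-U-shaped **TxtBc**-learner. Returns to wrong theories are studied in [5].

These separations concern classes of arbitrary r.e. languages. The class in [8], for example, contains whatever sets the defeated machines happen to conjecture. They leave open whether returns can be necessary when the languages to be learned come from a familiar grammar formalism.

In this paper we answer that question. We also measure the restriction by the oracle a decisive learner needs in order to match all unrestricted learners that have no oracle.

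| Languages allowed in the class | Oracles $A$ with which every such class in **TxtBc** is decisively identifiable |
|---|---|
| regular, or context-free | all $A$, including $\emptyset$ |
| intersections of two context-free languages, or context-sensitive, or recursive | exactly those with $K'\le_T A\oplus K$ |
| r.e. | exactly those with $K'\le_T A$ |

Thus the theorem of [8] has no witness made of context-free languages. It does have a witness that is an indexed family of intersections of two context-free languages, and this witness defeats even learners that can consult the halting problem. The boundary is set by the finiteness problem of the formalism (Corollary 15).

Section 3 constructs decisive learners. It uses the critical languages that Kleinberg and Mullainathan [13] introduced for language generation. Section 4 gives the matching lower bound, and Section 5 treats r.e. languages.

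# 2 Preliminaries

## 2.1 Notation

We follow [16] for recursion theory and [11] for formal languages. $N$ is the set of natural numbers. We identify $N$ with $\{\mathtt a,\mathtt b\}^*$ in length-lexicographic order, so that $0$ is the empty word. The symbol $\subset$ denotes proper inclusion, and $X=^*Y$ means that $X$ and $Y$ differ by a finite set.

$\varphi$ is an acceptable programming system and $W_e=\mathrm{domain}(\varphi_e)$. We call $e$ a *grammar* for $W_e$. $W_e^s$ consists of the $x<s$ enumerated into $W_e$ within $s$ steps. $K$ is the halting problem, with approximations $K^s$, and $K'$ is its jump. $A\oplus K$ is the recursive join of $A$ and $K$.

An *indexed family* [1] is a class $\mathcal U=\{L_0,L_1,\dots\}$, given with an indexing for which "$x\in L_i$" is decidable. Its *finiteness problem* is $\mathrm{Fin}(\mathcal U)=\{i\mid L_i\text{ is finite}\}$. This set is r.e. in $K$.

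We use two standard facts from [16].

- From a $\Pi^0_2$ sentence one can compute a grammar for a set that is infinite iff the sentence is true.
- There are uniformly r.e., nonrecursive sets $B_0,B_1,\dots$ of pairwise different Turing degrees. This is the Friedberg–Muchnik theorem for infinitely many sets.

## 2.2 Learning Paradigms

A *text* is an infinite sequence over $N\cup\{\#\}$, where $\#$ marks a pause. The letters $\sigma,\tau,\rho$ range over finite sequences of this kind. We write $|\sigma|$ for length, $\sigma\diamond\tau$ for concatenation, and $\sigma\subseteq\tau$ if $\tau$ extends $\sigma$. The *content* of a sequence is the set of numbers occurring in it. $T$ is a text *for* $L$ if its content is $L$, and $T[n]$ consists of its first $n$ terms.

An *$A$-machine* is a total $A$-recursive map from finite sequences to grammars. A *machine* is an $\emptyset$-machine. The grammars themselves never have access to an oracle.

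**Definition 1** [6] $\mathbf M$ *identifies* $\mathcal L$ iff, for every $L\in\mathcal L$ and every text $T$ for $L$, we have $W_{\mathbf M(T[n])}=L$ for all but finitely many $n$. $\mathbf{TxtBc}$ is the collection of classes identified by some machine.

**Definition 2**

(a) [14] $\mathbf M$ is *decisive* iff $\sigma\subseteq\tau\subseteq\rho$ and $W_{\mathbf M(\sigma)}=W_{\mathbf M(\rho)}$ imply $W_{\mathbf M(\tau)}=W_{\mathbf M(\sigma)}$.

(b) [2] $\mathbf M$ is *non-U-shaped on* $\mathcal L$ iff, on every text $T$ for any $L\in\mathcal L$, $W_{\mathbf M(T[n])}=L$ implies $W_{\mathbf M(T[n+1])}=L$.

(c) $\mathbf{DecBc}[A]$ is the collection of classes identified by some decisive $A$-machine. $\mathbf{NUBc}[A]$ is the collection of classes identified by some $A$-machine that is non-U-shaped on them.

Clearly $\mathbf{DecBc}[A]\subseteq\mathbf{NUBc}[A]$.

**Definition 3** $A$ *suffices for* a class $\mathcal U$ iff every $\mathcal L\subseteq\mathcal U$ with $\mathcal L\in\mathbf{TxtBc}$ belongs to $\mathbf{DecBc}[A]$.

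The subclass $\mathcal L$ need not have an effective presentation. Our lower bounds rest on the following observation, taken from the proof of Theorem 23 in [8].

**Lemma 4** *Suppose $\mathbf M$ identifies $\mathcal L$ and is non-U-shaped on $\mathcal L$. If $\mathrm{content}(\sigma)\subset W_{\mathbf M(\sigma)}$, then these two sets are not both in $\mathcal L$.*

**Proof**: Suppose both are. After $\sigma$ and sufficiently many pauses, $\mathbf M$ conjectures $\mathrm{content}(\sigma)$. This input extends to a text for $W_{\mathbf M(\sigma)}$, on which $\mathbf M$ has abandoned a correct conjecture. ∎ (Lemma 4)

Our upper bounds start from a normal form. It is a version of the known fact that a **TxtBc**-learner needs only the content and length of its input. See [5] and [7]; the latter credits the construction to Jain. We prove the version we need.

Given sets $V(D,n)$, for finite $D$ and $n\in N$, say that a finite set $D$ *locks* an infinite set $H$ iff $D\subseteq H$ and
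$$V(D',n)=H\quad\text{for all finite $D'$ with }D\subseteq D'\subseteq H\text{ and all }n\ge\mathrm{card}(D').$$
If $D$ locks $H$, then so does every finite set between $D$ and $H$.

**Lemma 5** *For each $\mathcal L\in\mathbf{TxtBc}$ there are uniformly r.e. sets $V(D,n)$ such that*

*(a) if $L\in\mathcal L$ is finite, then $V(L,n)=L$ for all but finitely many $n$;*

*(b) if $L\in\mathcal L$ is infinite, then some finite set locks $L$.*

**Proof**: Let the machine $\mathbf M$ identify $\mathcal L$, and let $\sigma_0,\sigma_1,\dots$ list all finite sequences effectively. Let $S(D,n)$ be the finite set of sequences over $D\cup\{\#\}$ of length at most $n$. Put $x$ into $V(D,n)$ iff there is a $\sigma_j\in S(D,n)$ such that

(i) $x\in W_{\mathbf M(\sigma_j\diamond\tau)}$ for every $\tau\in S(D,n)$, and

(ii) for each $i<j$ with $\sigma_i\in S(D,n)$, there is a $\tau\in S(D,n)$ with $x\in W_{\mathbf M(\sigma_i\diamond\tau)}$.

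This is an r.e. condition.

Fix $L\in\mathcal L$. As in [3], there is a $\sigma_k$ over $L\cup\{\#\}$ such that $\mathbf M$ conjectures $L$ on all its extensions over $L\cup\{\#\}$. Otherwise one could build a text for $L$ on which $\mathbf M$ errs infinitely often. For each $i\le k$ with $\mathrm{content}(\sigma_i)\subseteq L$, choose $\tau_i$ over $L\cup\{\#\}$ with $W_{\mathbf M(\sigma_i\diamond\tau_i)}=L$. Choose a finite $E\subseteq L$ and an $m$ such that $S(E,m)$ contains all these $\sigma_i$ and $\tau_i$.

Let $E\subseteq D\subseteq L$ and $n\ge m$. Every $x\in L$ enters $V(D,n)$ with $j=k$. Conversely, suppose $x$ enters with witness $j$. If $j\le k$, then (i) with $\tau=\tau_j$ gives $x\in L$. If $j>k$, then (ii) with $i=k$ gives $x\in L$. Hence $V(D,n)=L$.

This proves (a). For (b), enlarge $E$ within $L$ until $\mathrm{card}(E)\ge m$. ∎ (Lemma 5)

# 3 Decisive Identification of Context-Free Languages

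By Lemma 4, a conjecture that goes beyond the data is dangerous if it turns out to be another member of the class. We show that this danger can be avoided when decision procedures for the infinite members can be listed. The list may also include many languages outside the class.

**Theorem 6** *Let $I$ be r.e. in $A\oplus K$, and suppose that $\varphi_e$ is the characteristic function of an infinite set for each $e\in I$. Let $\mathcal L\in\mathbf{TxtBc}$, and suppose that every infinite member of $\mathcal L$ has a decision procedure in $I$. Then $\mathcal L\in\mathbf{DecBc}[A]$.*

**Corollary 7**

*(a) If $\mathcal U$ is an indexed family and $\mathrm{Fin}(\mathcal U)\le_T A\oplus K$, then $A$ suffices for $\mathcal U$.*

*(b) Every class of context-free languages in $\mathbf{TxtBc}$ is identified by a decisive machine.*

*(c) If $K'\le_T A\oplus K$, then $A$ suffices for the class of all recursive languages.*

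For (a), let $I$ consist of the given decision procedures for the infinite $L_i$. Part (b) follows because membership and finiteness are decidable for context-free grammars [11]. For (c), let $I$ be the $\Pi^0_2$ set of all programs for characteristic functions of infinite sets.

Part (b) extends to any effectively listed formalism with decidable emptiness and effective closure under intersection with regular sets, such as multiple context-free grammars [15]. For such a formalism membership is decidable and the finiteness problem is r.e.

**Proof of Theorem 6**: Informally, a conjecture that goes beyond the data first commits itself to an infinite set $J$, which in the limit is a subset of the target. It enumerates the whole of its intended language only if a $\Pi^0_2$ test succeeds. If the test succeeds, the conjecture is kept as long as it is consistent with the data. If the test fails, the conjecture is a finite variant of $J$. We choose $J$ so that no other conjecture on the same text can be such a variant.

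Fix $V$ as in Lemma 5.

**Claim 8** *There is an $A$-recursive sequence of decision procedures for infinite sets $H_0=N,H_1,H_2,\dots$ that include every infinite member of $\mathcal L$.*

**Proof**: Let $\Psi$ be an oracle program whose domain, with oracle $A\oplus K$, is $I$. For each pair $(e,s)$, run $\Psi$ on $e$ for $s$ steps with oracle $A\oplus K^s$. If it does not halt, list $N$. If it halts, let $Q$ be the finite set of queries to $K^s$ that were answered negatively, and list the following program, which uses no oracle.

> On input $x$, find the least $t\ge x$ such that $Q\cap K^t\ne\emptyset$ or $\varphi_e(x)$ halts within $t$ steps. If $Q\cap K^t\neq\emptyset$, output $1$. Otherwise output $\min(1,\varphi_e(x))$.

If $Q\cap K=\emptyset$, then all oracle answers were correct. So $e\in I$, and the program computes $\varphi_e$. If $Q\cap K\ne\emptyset$, the program is total and decides a cofinite set. For each $e\in I$, the first case occurs for all large $s$. Finally, put $N$ at the head of the list. □ (Claim 8)

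Following [13], call $p$ *critical for* a finite set $D$ iff $D\subseteq H_p$ and $H_p\subseteq H_q$ for every $q<p$ with $D\subseteq H_q$. If $p$ is critical for $D$, then it is critical for every finite set between $D$ and $H_p$.

**Claim 9** *From $D$ and $n$ one can find, recursively in $A$, a decision procedure for an infinite set $R(D,n)$ such that $R(D,n)\subseteq H_p$ for every $p\le n$ that is critical for $D$.*

**Proof**: Call $p$ *$x$-critical* iff $D\subseteq H_p$ and $H_p\cap[0,x]\subseteq H_q$ for every $q<p$ with $D\subseteq H_q$. Let
$$R(D,n)=\{x\mid x\in H_p\text{ for every $x$-critical }p\le n\}.$$
The procedures for $H_0,\dots,H_n$ yield one for $R(D,n)$. A critical $p$ is $x$-critical for every $x$, which gives the required inclusion.

For large $x$, the $x$-critical $p\le n$ are exactly the critical ones. These include $0$, and their languages form a descending chain. So $R(D,n)=^*H_p$ for the largest critical $p\le n$. In particular, $R(D,n)$ is infinite. □ (Claim 9)

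We now define the conjectures. Let $n\ge\mathrm{card}(D)$.

1. List $R(D,n)$ as $r_0<r_1<\cdots$ and put $J(D,n)=\{r_k\mid k\in B_n\}$. Since $R(D,n)$ is infinite and recursive, $J(D,n)\equiv_T B_n$.

2. Let $\Gamma(D,n)$ be the sentence "there is a $p\le n$ such that $p$ is critical for $D$ and $D$ locks $H_p$". Given the procedures for $H_0,\dots,H_n$, this is a finite disjunction of unrelativized $\Pi^0_2$ sentences. Find an r.e. set $Z$ that is infinite iff $\Gamma(D,n)$ holds, and put
$$G(D,n)=\{x\in V(D,n)\mid x<\mathrm{card}(Z)\}.$$
Thus $G(D,n)=V(D,n)$ if $\Gamma(D,n)$ holds, and $G(D,n)$ is finite otherwise.

3. Call $(D,n)$ *released* iff $V(D,k)\not\subseteq D$ for every $k$ with $\mathrm{card}(D)\le k\le n$. This is an r.e. condition.

Let
$$X(D,n)=\begin{cases}D\cup J(D,n)\cup G(D,n),&\text{if $(D,n)$ is released;}\\ D,&\text{otherwise.}\end{cases}$$
A grammar for $X(D,n)$ can be found recursively in $A$. Let $\mathbf M(\sigma)$ be this grammar for $D=\mathrm{content}(\sigma)$ and $n=|\sigma|$. Every conjecture of $\mathbf M$ contains the data on which it is made.

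**Claim 10** *Suppose $p$ witnesses $\Gamma(D,n)$. Then $X(D',n')=H_p$ whenever $D'$ is finite, $D\subseteq D'\subseteq H_p$, and $n'\ge\max(n,\mathrm{card}(D'))$.*

**Proof**: Both locking and criticality pass from $D$ to $D'$, so $p$ witnesses $\Gamma(D',n')$. For every $k\ge\mathrm{card}(D')$, the set $V(D',k)$ equals the infinite set $H_p$. Hence $(D',n')$ is released and $G(D',n')=H_p$. By Claim 9, $J(D',n')\subseteq H_p$. □ (Claim 10)

**Claim 11** *$\mathbf M$ is decisive.*

**Proof**: Let $\sigma\subset\tau\subset\rho$ and $W_{\mathbf M(\sigma)}=W_{\mathbf M(\rho)}$. Put $D=\mathrm{content}(\sigma)$ and $n=|\sigma|$. Since conjectures contain their data,
$$D\subseteq\mathrm{content}(\tau)\subseteq\mathrm{content}(\rho)\subseteq X(D,n).$$

*Case 1*: $(D,n)$ is not released.

Then $X(D,n)=D$, so $\mathrm{content}(\tau)=D$. The pair $(D,|\tau|)$ is not released either. Hence $W_{\mathbf M(\tau)}=D$.

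*Case 2*: $\Gamma(D,n)$ holds, with witness $p$.

Claim 10 gives first $X(D,n)=H_p$ and then $W_{\mathbf M(\tau)}=H_p$.

*Case 3*: $(D,n)$ is released and $\Gamma(D,n)$ fails.

Then $X(D,n)=^*J(D,n)$, so $W_{\mathbf M(\sigma)}\equiv_T B_n$. Applying the same three cases to $\rho$ shows that $W_{\mathbf M(\rho)}$ is either recursive or of the same degree as $B_{|\rho|}$. Since $|\rho|\ne n$, the two languages differ. So this case cannot occur. □ (Claim 11)

**Claim 12** *$\mathbf M$ identifies $\mathcal L$.*

**Proof**: Let $T$ be a text for $L\in\mathcal L$. If $L$ is finite, then by Lemma 5(a) the pair $(L,n)$ is not released for large $n$. So $W_{\mathbf M(T[n])}=L$ for large $n$.

If $L$ is infinite, let $L=H_p$. For large $n\ge p$, the set $D=\mathrm{content}(T[n])$ locks $L$. It also contains an element of $L-H_q$ for each $q<p$ with $L\not\subseteq H_q$, so $p$ is critical for $D$. Claim 10 gives $W_{\mathbf M(T[n])}=L$. □ (Claim 12) ∎ (Theorem 6)

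When $A=\emptyset$, all conjectured languages can be made recursive. Build disjoint recursive sets $Y_0,Y_1,\dots$ by running through all triples $(p,n,k)$ and putting into $Y_n$ the least member of $H_p$ above all numbers used so far. Each $Y_n$ meets each $H_p$ in an infinite set. Now use $J(D,n)=R(D,n)\cap Y_n$. In Case 3 the conjecture is infinite and almost contained in $Y_n$. Every later conjecture is finite or has infinitely many elements outside $Y_n$, so the proof goes through.

The conjectures cannot, however, always be kept context-free. This follows from the construction in [8].

**Proposition 13** *There is a class of regular languages in $\mathbf{TxtBc}$ such that every machine that identifies it and is non-U-shaped on it conjectures some language that is not context-free.*

**Proof**: Let $\mathbf M_0,\mathbf M_1,\dots$ list the partial recursive learners, with an undefined conjecture read as $\emptyset$. Let $C_j=\mathtt a^j\mathtt b\mathtt a^*$, and let $\sigma_{j,k}$ list its first $k+1$ words. Form a class as follows. If some $k$ satisfies
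$$\mathrm{content}(\sigma_{j,k})\subset W_{\mathbf M_j(\sigma_{j,k})}\subseteq C_j,$$
take the least such $k$ and include the first two of these sets. Otherwise include $C_j$. Up to a recursive renaming of elements, [8, Claim 24] states that this class is in $\mathbf{TxtBc}$. Let $\mathcal L$ consist of its regular members.

Suppose $\mathbf M_j$ identifies $\mathcal L$ and conjectures only context-free languages. Some $k$ as above exists, since otherwise $C_j\in\mathcal L$ and $\mathbf M_j$ fails on $C_j$. Context-free languages over one letter are regular, and hence so are context-free subsets of $C_j$. Both sets included for $j$ therefore lie in $\mathcal L$. By Lemma 4, $\mathbf M_j$ is not non-U-shaped on $\mathcal L$. ∎ (Proposition 13)

# 4 Context-Free Versus Context-Sensitive Languages

Corollary 7(a) makes an assumption about the finiteness problem. We show that a suitable subclass forces this assumption, even if the learner is only required to be non-U-shaped.

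**Theorem 14** *For every indexed family $\mathcal U=\{L_0,L_1,\dots\}$ there is an indexed family $\mathcal L_{\mathcal U}\in\mathbf{TxtBc}$ such that*

*(a) each member is finite or has the form $wL_i$ for a word $w$, and no member contains the empty word;*

*(b) for every $A$, if $\mathcal L_{\mathcal U}\in\mathbf{NUBc}[A]$ then $\mathrm{Fin}(\mathcal U)\le_T A\oplus K$.*

Together with Corollary 7(a), this gives an exact criterion.

**Corollary 15** *Let $\mathcal U$ be an indexed family that contains all finite languages, and contains $wL$ for every word $w$ and every $L\in\mathcal U$. For every $A$, the following are equivalent.*

*(a) $A$ suffices for $\mathcal U$.*

*(b) Every subclass of $\mathcal U$ in $\mathbf{TxtBc}$ is in $\mathbf{NUBc}[A]$.*

*(c) $\mathrm{Fin}(\mathcal U)\le_T A\oplus K$.*

For $A=\emptyset$, condition (c) says that finiteness is decidable in the limit.

**Corollary 16** *There is an indexed family $\mathcal L_1\in\mathbf{TxtBc}$, each member of which is an intersection of two context-free languages, such that for every $A$,*
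$$\mathcal L_1\in\mathbf{DecBc}[A]\iff\mathcal L_1\in\mathbf{NUBc}[A]\iff K'\le_T A\oplus K.$$
*Consequently, if a class $\mathcal U$ of recursive languages contains all intersections of two context-free languages, then $A$ suffices for $\mathcal U$ iff $K'\le_T A\oplus K$. This applies to the context-sensitive languages.*

**Proof**: Let $L_e$ be the set of valid computations of a deterministic Turing machine accepting $W_e$, written over $\{\mathtt a,\mathtt b\}$ in a block code. These sets form an indexed family, and each is an intersection of two context-free languages ([10]; [11, Section 8.6]). Each accepted input has exactly one valid computation, so $L_e$ is finite iff $W_e$ is. The finiteness problem of this family therefore has the degree of $K'$.

Let $\mathcal L_1$ be the class that Theorem 14 gives for this family. Its members have the required form, since finite languages are context-free and $w(X\cap Y)=wX\cap wY$. Now apply Theorem 14(b) and Corollary 7(c). ∎ (Corollary 16)

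**Proof of Theorem 14**: Informally, the class contains a copy of each $L_i$, and contains all subsets of that copy if $L_i$ is finite. A non-U-shaped learner that generalizes within the copy thereby certifies that $L_i$ is infinite.

Let $P_i=\mathtt a^{i+1}\mathtt bL_i$. These sets are pairwise disjoint and uniformly recursive. For all $i,s$ and all finite $F\subseteq P_i$, let
$$P_{i,s,F}=\begin{cases}F,&\text{if $P_i$ has no element greater than $s$;}\\ F\cup\{\mathtt bx\},&\text{if $x$ is the least element of $P_i$ greater than $s$.}\end{cases}$$
Let $\mathcal L_{\mathcal U}$ consist of all the $P_i$ and all the $P_{i,s,F}$. Whether $\mathtt bx\in P_{i,s,F}$ depends only on the elements of $P_i$ up to $x$. So $\mathcal L_{\mathcal U}$ is an indexed family, and it satisfies (a).

**Claim 17** $\mathcal L_{\mathcal U}\in\mathbf{TxtBc}$.

**Proof**: Consider an input of length $n$ with content $D$. If $\emptyset\ne D\subseteq P_i$ for some $i$, output a grammar that enumerates $D$, and also enumerates $P_i$ once it finds an element of $P_i$ greater than $n$. Otherwise output a grammar for $D$.

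On a text for an infinite $P_i$, the conjectures are correct as soon as $D\ne\emptyset$. Every other member of the class is a subset of a finite $P_i$, or is a finite set containing a word that begins with $\mathtt b$. In both cases the conjecture is eventually $D$, and $D$ is eventually the whole language. □ (Claim 17)

**Claim 18** *Suppose the $A$-machine $\mathbf M$ identifies $\mathcal L_{\mathcal U}$ and is non-U-shaped on it. Then*
$$L_i\text{ is infinite}\iff(\exists\sigma)\,[\mathrm{content}(\sigma)\subset W_{\mathbf M(\sigma)}\subseteq P_i].$$

**Proof**: If $L_i$ is infinite, take an initial segment of a text for $P_i$ on which $\mathbf M$ is correct. If $L_i$ is finite, then every subset of $P_i$ is in $\mathcal L_{\mathcal U}$, and Lemma 4 excludes such a $\sigma$. □ (Claim 18)

The oracle $A$ computes $\mathbf M(\sigma)$. The first inclusion in Claim 18 is then a $\Sigma^0_1$ statement and the second a $\Pi^0_1$ statement, so $K$ decides both. Hence the complement of $\mathrm{Fin}(\mathcal U)$ is r.e. in $A\oplus K$. Since $\mathrm{Fin}(\mathcal U)$ is r.e. in $K$, part (b) follows. ∎ (Theorem 14)

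# 5 Recursive Versus Recursively Enumerable Languages

The required oracle does not change between intersections of two context-free languages and arbitrary recursive languages. We show that it changes once more at the r.e. languages.

**Theorem 19** *$A$ suffices for the class of all r.e. languages iff $K'\le_T A$. Moreover, there is a single class in $\mathbf{TxtBc}$ that belongs to $\mathbf{DecBc}[A]$ only if $K'\le_T A$.*

This condition is strictly stronger than the one in Corollary 16. Friedberg's jump inversion theorem [16] gives an $A$ with $A'\equiv_T A\oplus K\equiv_T K'$, and such an $A$ does not compute $K'$.

**Proof**: We first prove the upper bound.

**Claim 20** *If $K'\le_T A$ and $\mathcal L\in\mathbf{TxtBc}$, then $\mathcal L\in\mathbf{DecBc}[A]$.*

**Proof**: Fix $V$ as in Lemma 5. On an input with content $D$, let $H=V(D,\mathrm{card}(D))$. The statement "$H$ is infinite and $D$ locks $H$" is $\Pi^0_2$, so $A$ decides it. Conjecture $H$ if it is true, and $D$ otherwise.

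By Lemma 5(b), the infinite members of $\mathcal L$ are identified. By Lemma 5(a), a finite member of $\mathcal L$ locks no infinite set, so it is identified too. Each conjectured language contains the data, and is abandoned only after a datum outside it has appeared. An abandoned language therefore cannot recur. □ (Claim 20)

For the lower bound we construct a class whose decisive learners all compute $K$. As in [2], we sort languages by their least nonmember. For $L\ne N$, let $\mathrm{gap}(L)=\min(N-L)$.

Fix a nondecreasing $K$-recursive function $f$ such that, for every $m$,

- $K^{f(m)}\cap[0,m]=K\cap[0,m]$, and
- both $[0,m)$ and $N-\{m\}$ have grammars that are at most $f(m)$.

Let
$$\mathcal L_0=\{W_e\mid 0\in W_e,\ W_e\ne N,\ e\le f(\mathrm{gap}(W_e))\}.$$
This class contains $[0,m)$ and $N-\{m\}$ for every $m\ge1$.

Intuitively, a decisive learner can be made to abandon $N$ early. After that, Lemma 4 permits it to generalize only when its own grammar, or the grammar for its data, is too large for $\mathcal L_0$. The sizes of these grammars then bound $f$.

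**Claim 21** $\mathcal L_0\in\mathbf{TxtBc}$.

**Proof**: We use the method of learning from an upper bound on a grammar; see [12]. Let $T$ be a text for $L\in\mathcal L_0$. The least number missing from $T[n]$ converges to $\mathrm{gap}(L)$. Using a recursive approximation to $f$, we can therefore compute numbers $u_n$ that converge to $f(\mathrm{gap}(L))$.

On $T[n]$, output the least $e\le u_n$ that maximizes
$$\ell_e(n)=\max\{k\le n\mid\mathrm{content}(T[k])\subseteq W_e^n\text{ and }W_e^k\subseteq\mathrm{content}(T[n])\}.$$
If $W_e=L$, then $\ell_e(n)$ tends to infinity. Otherwise $\ell_e(n)$ is bounded. Some $e\le f(\mathrm{gap}(L))$ is a grammar for $L$, so all but finitely many outputs are correct. □ (Claim 21)

**Claim 22** *If $\mathcal L_0\in\mathbf{DecBc}[A]$, then $K\le_T A$.*

**Proof**: Let $\mathbf M$ be a decisive $A$-machine that identifies $\mathcal L_0$.

There is a $\rho$ such that $\mathbf M$ conjectures $N$ on no extension of $\rho$. If $\mathbf M$ never conjectures $N$, any $\rho$ will do. If $W_{\mathbf M(\sigma)}=N$, choose $k\ge1$ with $\mathrm{content}(\sigma)\subseteq[0,k)$. Since $[0,k)\in\mathcal L_0$, some $\rho\supseteq\sigma$ has $W_{\mathbf M(\rho)}=[0,k)$. Decisiveness then excludes $N$ on all extensions of $\rho$.

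Fix $\rho$, and let $m\ge1$ exceed every number in $\rho$. Let $T_m$ be $\rho$ followed by the increasing enumeration of $N-\{m\}$. Using $A$, search for $n\ge|\rho|+m$ and $s$ such that
$$\mathrm{content}(T_m[n])\subset W^s_{\mathbf M(T_m[n])}.$$
The search succeeds because $\mathbf M$ identifies $N-\{m\}$. Put $D=\mathrm{content}(T_m[n])$ and $e=\mathbf M(T_m[n])$. Compute a grammar $d$ for $D$, and let $g(m)=\max(d,e)$. The function $g$ is $A$-recursive.

We have $\mathrm{gap}(D)=m$. Also $W_e\ne N$ by the choice of $\rho$, and $\mathrm{gap}(W_e)\ge m$. If $g(m)\le f(m)$, then both $D$ and $W_e$ belong to $\mathcal L_0$, because $f$ is nondecreasing. This contradicts Lemma 4.

So $g(m)>f(m)$ for all large $m$. For these $m$ we have $m\in K$ iff $m\in K^{g(m)}$. □ (Claim 22)

Finally, consider $\mathcal L_0\cup\mathcal L_1$, with $\mathcal L_1$ from Corollary 16. The number $0$ belongs to every member of $\mathcal L_0$ and to no member of $\mathcal L_1$. A machine can thus run the learner for $\mathcal L_1$ until $0$ appears, and the learner for $\mathcal L_0$ afterwards. So the union is in $\mathbf{TxtBc}$.

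If the union is in $\mathbf{DecBc}[A]$, then $K\le_T A$ by Claim 22 and $K'\le_T A\oplus K$ by Corollary 16. Hence $K'\le_T A$. ∎ (Theorem 19)

# 6 Conclusions

For each level of the Chomsky hierarchy, we have determined the oracles with which every class in $\mathbf{TxtBc}$ can be identified decisively. The separation in [8] holds already for an indexed family of intersections of two context-free languages. It fails for every class of context-free languages, provided the learner may conjecture languages that are not context-free.

The first two rows of the table in Section 1 remain the same for non-U-shaped learners. We have not settled the third row for them. For every class in $\mathbf{TxtBc}$ to lie in $\mathbf{NUBc}[A]$, the condition $K'\le_T A\oplus K$ is necessary and the condition $K'\le_T A$ is sufficient. The proof of Claim 22 does not close this gap, because it relies on forbidding a return to the wrong conjecture $N$.
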